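# Exact Step Size Conditions for FedProx and FedRP

Claude

*Autonomous unpublished manuscript*

**Abstract.** With heterogeneous users, FedProx needs a diminishing step size in order to reach a minimizer of the average loss. The classical guarantee asks for square summable step sizes and concerns averaged iterates. We find the exact condition. For nonincreasing step sizes $\eta_t$, FedProx converges on every convex problem with a solution if and only if $\sum_t\eta_t=\infty$ and $\eta_t=O(t^{-1/2})$. The endpoint $\eta_t=1/\sqrt t$ is included, and the condition is the same for last and averaged iterates. The result also holds for the reflection-projection method FedRP. For users with Lipschitz gradients, the exact upper condition becomes $\sum_t\eta_t^3<\infty$. Monotonicity is essential in the general convex case: some step sizes of order $t^{-1/2}$ send the iterates to infinity.

## 1 Introduction

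In federated learning (FL) [2], users train a shared model by alternating local computation with averaging at a server. In FedProx [3] the local computation is a proximal step. With a constant step size, its fixed points generally do not minimize the average loss [4]. Malekmohammadi, Shaloudegi, Hu and Yu [1] identified FedProx with the backward-backward splitting of Lions [5] and Passty [6] and showed that diminishing step sizes remove this bias. Their central guarantee [1, Theorem 2] says that, for convex users, the *averaged* iterates converge to a correct solution when

$$\sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty. \tag{1}$$

Their examples address the necessity of $\sum_t\eta_t=\infty$ and of $\eta_t\to0$. This leaves open all vanishing schedules that are not square summable, including the common choice $1/\sqrt t$. They also introduced FedRP, and proved its convergence for homogeneous users with an idempotent reflector [1, Theorem 7].

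Square summability is the usual hypothesis for related methods too. For incremental proximal methods with bounded subgradients, Bertsekas [7, Proposition 3.4] obtains convergence of the last iterate under (1). For merely vanishing, nonsummable steps he obtains a statement on objective values. The condition of Attouch, Cabot and Czarnecki [8] for quadratically penalized flows is the continuous analogue of (1). Later work on FedProx gives stationarity bounds [9], or rates under a common minimizer [10, 11]. Recent results on neighbouring methods bound last-iterate objective values for horizon-dependent constant steps [12], or prove convergence of the sequence under a Kurdyka–Łojasiewicz property [13]. We know of no earlier result that settles convergence of the FedProx iterates on general convex problems beyond (1).

We show that, among nonincreasing schedules, the exact replacement for square summability is $\eta_t=O(t^{-1/2})$. At this endpoint the errors in the usual quasi-Fejér argument are not summable, and we need a different argument. It covers every server relaxation in $(0,2]$, so it also proves that FedRP solves the original problem with no homogeneity or idempotence assumption. We then find the exact condition for each Hölder class of gradients, and show that the order of the step sizes matters at the endpoint.

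Section 2 fixes the setting, Section 3 states and discusses the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Background

As in [1], there are $m$ users with functions $f_i:\mathbb R^d\to\mathbb R$ and positive weights $\lambda_i$ summing to one. The goal is

$$\min_{w\in\mathbb R^d} f(w),\qquad f:=\sum_{i=1}^m\lambda_if_i. \tag{2}$$

By a *convex problem* we mean an instance of (2) with convex $f_i$ and nonempty solution set $S$, together with an initial point $w_0$. We write $f^*=\min f$.

For convex $g:\mathbb R^d\to\mathbb R$, the Moreau envelope $M_g^\eta(w)$ and the proximal map $P_g^\eta(w)$ are the minimum and the minimizer of $g(\cdot)+\|\cdot-w\|^2/(2\eta)$. We use the following standard facts; see, e.g., [14].

- $P_g^\eta$ is firmly nonexpansive, and $\|w-P_g^\eta w\|\le\eta\|p\|$ for each $p\in\partial g(w)$.
- $\nabla M_g^\eta=(\mathrm{id}-P_g^\eta)/\eta$ is $1/\eta$-Lipschitz, and $M^\eta_{M_g^\tau}=M_g^{\eta+\tau}$.
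- $\frac{d}{d\eta}M_g^\eta(w)=-\frac12\|\nabla M_g^\eta(w)\|^2$, and $M_g^\eta(w)\to g(w)$ as $\eta\downarrow0$.

Given step sizes $\eta_t>0$ and relaxations $\alpha_t\in(0,2]$, round $t\ge1$ computes

$$y_{t,i}=P_{f_i}^{\eta_t}(w_{t-1}),\qquad z_t=\sum_i\lambda_iy_{t,i},\qquad w_t=w_{t-1}+\alpha_t(z_t-w_{t-1}). \tag{3}$$

This is the unified scheme of [1, §4] with its other two parameters equal to one. **FedProx** is the case $\alpha_t\equiv1$ and **FedRP** is the case $\alpha_t\equiv2$. The averaged iterates are

$$\tilde w_t:=\frac1{\Lambda_t}\sum_{s=1}^t\alpha_s\eta_sw_{s-1},\qquad \Lambda_t:=\sum_{s=1}^t\alpha_s\eta_s.$$

For FedProx these are the averages of [1], up to a shift of index. If $\Lambda_t\to\infty$ and $w_t$ converges, then $\tilde w_t$ has the same limit.

## 3 Step sizes in federated splitting

### 3.1 FedProx and FedRP with convex users

Our main result is the following characterization.

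**Theorem 1.** *Let $\eta_t$ be nonincreasing and $\alpha_t\in(0,2]$. The following are equivalent.*

1. *On every convex problem, $w_t$ converges to a solution of (2).*
2. *On every convex problem, $\tilde w_t$ converges to a solution of (2).*
3. *$\Lambda_t\to\infty$ and $\kappa:=\sup_t\eta_t\Lambda_t<\infty$.*

*In this case $f(w_t)-f^*=O(1/\Lambda_t)$. If $\inf_t\alpha_t>0$, and in particular for FedProx and FedRP, statement 3 is equivalent to*

$$\sum_t\eta_t=\infty\qquad\text{and}\qquad \eta_t=O(t^{-1/2}). \tag{4}$$

With $\eta_t=c/\sqrt t$, both algorithms therefore converge to a single solution, and their last iterates have objective error $O(t^{-1/2})$ with no logarithmic factor. Any slower decay, such as $\eta_t\sim(\log\log t)/\sqrt t$, fails on some problem.

For vanishing, nonsummable schedules that violate (4), failure already occurs with two Lipschitz, continuously differentiable users in $\mathbb R^2$ and a compact solution set. In these examples the objective value stays optimal, but the model and its average keep moving across $S$.

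Let us explain why the endpoint is included. For a tuple $\mathbf v=(v_1,\dots,v_m)$ with mean $\bar v=\sum_i\lambda_iv_i$, put

$$Q_\eta(\mathbf v):=\sum_i\lambda_i\Big(f_i(v_i)+\frac{\|v_i-\bar v\|^2}{2\eta}\Big)-f^*.$$

Minimizing $Q_\eta+f^*$ over tuples with a given mean yields the proximal average [15, 16]. The classical proof compares each round with a fixed solution and pays an error of order $\eta_t^2$. At the endpoint this costs a constant every time the step size is halved.

We instead compare with the earlier round $k$ that has the smallest ratio $Q_{\eta_k}(\mathbf y_k)/\eta_k$, after shrinking its local models towards a solution by the factor $\eta_t/\eta_k$. We then pay essentially only when this smallest ratio improves. Since the ratio is bounded below, the total cost is finite.

Comparison points that mix a solution with earlier iterates are familiar from accelerated smoothing [17] and last-iterate analysis [18]. The additional work here is to choose them by a running minimum and to control the passage from one to the next.

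### 3.2 FedProx and FedRP with smooth users

Smoothness allows slower decay, and the condition becomes a summability requirement.

**Theorem 2.** *Let $\nu\in(0,1]$, $\alpha_t\in(0,2]$ and $\eta_t\to0$, not necessarily monotonically. Then $w_t$ converges to a solution on every convex problem with locally $\nu$-Hölder gradients $\nabla f_i$ if and only if*

$$\sum_t\alpha_t\eta_t=\infty\qquad\text{and}\qquad\sum_t\alpha_t\eta_t^{2+\nu}<\infty. \tag{5}$$

*The same equivalence holds for $\tilde w_t$. Condition (5) with $\nu=0$ is sufficient for both sequences on all convex problems.*

Sufficiency follows by a standard quasi-Fejér argument. We include $\nu=0$ so that [1, Theorem 2] is covered for nonmonotone schedules as well. Cube summability also appears as a sufficient condition for random reshuffling [19]. The main content of Theorem 2 is necessity.

The table summarizes the results for constant relaxation and $\sum_t\eta_t=\infty$.

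| Result | Users | Iterates | Condition | Range for $\eta_t=t^{-p}$ |
|---|---|---|---|---|
| [1, Theorem 2], $\alpha=1$ | convex | averaged | if $\sum\eta_t^2<\infty$ | $\frac12<p\le1$ |
| Theorem 1 | convex | last, averaged | iff $\eta_t=O(t^{-1/2})$ | $\frac12\le p\le1$ |
| Theorem 2 | convex, $\nu$-Hölder gradients | last, averaged | iff $\sum\eta_t^{2+\nu}<\infty$ | $\frac1{2+\nu}<p\le1$ |

### 3.3 FedProx with nonmonotone step sizes

Unlike Theorem 2, Theorem 1 depends on the order in which the step sizes are used.

**Theorem 3.** *There are constants $0<c_1<c_2$, step sizes with $c_1t^{-1/2}\le\eta_t\le c_2t^{-1/2}$, and a convex problem with five Lipschitz users in $\mathbb R^5$, for which FedProx satisfies $\|w_t\|\to\infty$ and $\|\tilde w_t\|\to\infty$.*

By Theorem 1, sorting these same step sizes in decreasing order restores convergence on every convex problem. Hence no condition that is invariant under reordering can characterize convergence for arbitrary schedules.

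## 4 Conclusions

We have determined exactly which nonincreasing step sizes make FedProx and FedRP converge on all convex problems, and which vanishing step sizes do so on each Hölder class. In both cases averaging does not enlarge the set of admissible schedules. Like [1, Theorem 2], our results assume full participation and exact proximal steps. User sampling, and a full characterization of nonmonotone schedules for nonsmooth users, remain open here.

## Appendix A. Proofs

Fix $u\in S$. By the sum rule there are $p_i\in\partial f_i(u)$ with $\sum_i\lambda_ip_i=0$. Write $\mathbf u=(u,\dots,u)$, $\mathbf y_t=(y_{t,i})_i$, and

$$\sigma^2=\sum_i\lambda_i\|p_i\|^2,\qquad \mu_t=\alpha_t\eta_t^2,\qquad D_t=\|w_t-u\|^2,\qquad \psi_t=\frac{Q_{\eta_t}(\mathbf y_t)}{\eta_t}+\frac{\sigma^2}2.$$

We begin with two lemmas used in both sufficiency proofs.

**Lemma 1.** *For every tuple $\mathbf v$, $\eta>0$ and $\theta\in(0,1]$,*

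$$\|w_t-\bar v\|^2-\|w_{t-1}-\bar v\|^2\le2\alpha_t\eta_t\big(Q_{\eta_t}(\mathbf v)-Q_{\eta_t}(\mathbf y_t)\big), \tag{6}$$

$$Q_\eta(\mathbf v)\ge-\eta\sigma^2/2,\qquad Q_{\theta\eta}\big((1-\theta)\mathbf u+\theta\mathbf v\big)\le\theta Q_\eta(\mathbf v). \tag{7}$$

*In particular $\psi_t\ge0$, and*

$$D_t-D_{t-1}\le-2\alpha_t\eta_tQ_{\eta_t}(\mathbf y_t)=\mu_t(\sigma^2-2\psi_t). \tag{8}$$

*Proof.* We have $\sum_i\lambda_i\|v_i-w\|^2=\sum_i\lambda_i\|v_i-\bar v\|^2+\|\bar v-w\|^2$. Hence $\mathbf y_t$ minimizes $Q_{\eta_t}(\mathbf v)+\|\bar v-w_{t-1}\|^2/(2\eta_t)$. Since $Q_{\eta_t}$ is convex, optimality gives

$$\langle z_t-w_{t-1},z_t-\bar v\rangle\le\eta_t\big(Q_{\eta_t}(\mathbf v)-Q_{\eta_t}(\mathbf y_t)\big).$$

The left side of (6) equals $2\alpha_t\langle z_t-w_{t-1},z_t-\bar v\rangle-\alpha_t(2-\alpha_t)\|z_t-w_{t-1}\|^2$, which proves (6).

The subgradient inequalities and $\sum_i\lambda_ip_i=0$ give

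$$Q_\eta(\mathbf v)\ge\sum_i\lambda_i\Big(\langle p_i,v_i-\bar v\rangle+\frac{\|v_i-\bar v\|^2}{2\eta}\Big)\ge-\frac{\eta\sigma^2}2.$$

The second part of (7) follows from convexity of the $f_i$, because the quadratic term is multiplied by $\theta^2/\theta$. Taking $\mathbf v=\mathbf u$ in (6) gives (8). ∎

**Lemma 2.** *Suppose $\eta_t\to0$, $\Lambda_t\to\infty$, and $\|w_t-u\|$ has a finite limit for every $u\in S$. Then $w_t$ converges to a point of $S$. If also $\eta_t$ is nonincreasing and $\kappa<\infty$, then $f(w_t)-f^*=O(1/\Lambda_t)$.*

*Proof.* The iterates are bounded. Let $G$ bound all subgradients of all $f_i$ at the iterates, and put $F_\eta=\sum_i\lambda_iM_{f_i}^\eta$. At any iterate $w$, the function $\eta\mapsto F_\eta(w)+\eta G^2/2$ is nondecreasing and at least $f(w)$. Thus

$$H_t:=F_{\eta_t}(w_t)+\eta_tG^2/2-f^*\ge f(w_t)-f^*\ge0.$$

Round $t$ is a gradient step on $F_{\eta_t}$ with step size $\alpha_t\eta_t\le2\eta_t$, so

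$$F_{\eta_t}(w_t)\le F_{\eta_t}(w_{t-1})=f^*+Q_{\eta_t}(\mathbf y_t)+\frac{\|z_t-w_{t-1}\|^2}{2\eta_t}. \tag{9}$$

Hence $H_t\le Q_{\eta_t}(\mathbf y_t)+\eta_tG^2$, and (8) yields

$$2\alpha_t\eta_tH_t\le D_{t-1}-D_t+2\mu_tG^2. \tag{10}$$

Since $\sum_{t\le T}\mu_t=o(\Lambda_T)$, summing gives $\liminf_t H_t=0$. So some cluster point $u$ of $(w_t)$ belongs to $S$. For this $u$ the limit of $\|w_t-u\|$ must be zero.

If $\eta_t$ is nonincreasing, then so is $H_t$, by (9) and the monotonicity in $\eta$ above. Given $T$, let $n$ be the first index with $\Lambda_n\ge\Lambda_T/2$. Then $\sum_{t=n}^T\alpha_t\eta_t\ge\Lambda_T/2$ and $\sum_{t=n}^T\mu_t\le\eta_n\Lambda_T\le2\kappa$. Summing (10) from $n$ to $T$ gives $\Lambda_TH_T\le D_{n-1}+4\kappa G^2$. ∎

### A.1 Sufficiency in Theorem 1

Assume statement 3. Then $\eta_t\le\kappa/\Lambda_t\to0$. By Lemma 2, it suffices to prove that $D_t$ has a finite limit.

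**Step 1: comparison with an earlier round.** Put $r_t=1/\eta_t$ and $E_t^k=\|w_t-z_k\|^2$. For $k<t$, let $\theta=r_k/r_t$ and apply (6) to $\mathbf v=(1-\theta)\mathbf u+\theta\mathbf y_k$. By (7), $Q_{\eta_t}(\mathbf v)\le\eta_t(\psi_k-\sigma^2/2)$. The left side of (6) is affine in $\bar v=(1-\theta)u+\theta z_k$. After multiplying by $r_t$ we obtain

$$(r_t-r_k)(D_t-D_{t-1})+r_k(E_t^k-E_{t-1}^k)\le2r_t\mu_t(\psi_k-\psi_t). \tag{11}$$

When $r_t>r_k$, define

$$V_t^k:=D_t+\omega_t^kE_t^k,\qquad \omega_t^k:=\frac{r_k}{r_t-r_k}.$$

The weight $\omega_t^k$ is nonincreasing in $t$. Dividing (11) by $r_t-r_k$ therefore gives

$$V_t^k\le V_{t-1}^k+4\mu_t(\psi_k-\psi_t)_+\qquad\text{if }r_{t-1}\ge2r_k. \tag{12}$$

To start this recursion, we sum (11) over $k<t\le T$ and use

$$\sum_{t=k+1}^T(r_t-r_k)(D_t-D_{t-1})=(r_T-r_k)D_T-\sum_{t=k+1}^T(r_t-r_{t-1})D_{t-1}.$$

The coefficients $r_t-r_{t-1}$ are nonnegative and sum to $r_T-r_k$. Hence

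$$V_T^k\le\max_{k\le t<T}D_t+E_k^k+4\sum_{t=k+1}^T\mu_t(\psi_k-\psi_t)_+\qquad\text{if }r_T\ge2r_k. \tag{13}$$

**Step 2: choice of the earlier round.** Fix $K\ge2$. Let $n_0=1$ and $n_{j+1}=\min\{t:r_t\ge Kr_{n_j}\}$, and define the nonempty blocks $I_j=\{n_j,\dots,n_{j+1}-1\}$. With $n=n_{j+1}-1$,

$$\sum_{t\in I_j}\mu_t\le\eta_{n_j}\Lambda_n\le K\eta_n\Lambda_n\le K\kappa. \tag{14}$$

Let $\psi_j^*=\min_{t<n_{j+1}}\psi_t$, and let $k_j$ be the first index attaining this minimum. Either $k_j\in I_j$, or $j\ge1$ and $k_j=k_{j-1}$. For $t\in I_{j+2}$ we have $r_t\ge Kr_{k_j}$. Define

$$V_t=\begin{cases}D_t,&t\in I_0\cup I_1,\\ V_t^{k_j},&t\in I_{j+2},\end{cases}\qquad W_j=\max_{t\in I_j\cup I_{j+1}}V_t,\qquad \Delta_j=\max_{k\in I_j}E_k^k.$$

Note that $V_t\ge D_t$. We claim that

$$W_{j+1}\le W_j+12K\kappa(\psi_j^*-\psi_{j+2}^*)+\Delta_j. \tag{15}$$

It is enough to bound $V_t$ on $I_{j+2}$. For all $t<n_{j+3}$ we have $(\psi_{k_j}-\psi_t)_+\le\psi_j^*-\psi_{j+2}^*$. There are two cases.

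- If $k_j=k_{j-1}$, then $V^{k_j}_{n_{j+2}-1}=V_{n_{j+2}-1}\le W_j$. Apply (12) throughout $I_{j+2}$.
- If $k_j\in I_j$, apply (13) with $k=k_j$ and $T=n_{j+2}$. The maximum there is at most $W_j$. Then apply (12) through the rest of $I_{j+2}$.

In both cases the errors come from distinct rounds in at most three blocks. So (14) proves (15).

We will use two bounds on these errors. First, $\sum_j(\psi_j^*-\psi_{j+2}^*)\le2\psi_1$, since $\psi_j^*$ is nonnegative and nonincreasing. Second, $w_k-z_k=(1-\alpha_k)(w_{k-1}-z_k)$. So if $G$ bounds the users' subgradients at $w_{k-1}$ for all $k\in I_j$, then

$$\Delta_j\le G^2\eta_{n_j}^2\le G^2\eta_1^2\,4^{-j}. \tag{16}$$

**Step 3: boundedness.** Take $K=2$ and $R^2=28\kappa\sigma^2+1$. Let $G$ bound the users' subgradients on the closed ball $B(u,R)$.

Suppose first that $w_0=u$ and $G^2\eta_1^2\le3/4$. Then (8) at $t=1$ gives $\psi_1\le\sigma^2/2$, and (8) with (14) gives $W_0\le4\kappa\sigma^2$. By (15),

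$$W_J\le28\kappa\sigma^2+\sum_{j<J}\Delta_j.$$

If $W_0,\dots,W_{J-1}\le R^2$, then (16) applies for all $j<J$, and the last sum is at most $1$. By induction, all iterates lie in $B(u,R)$.

In general, choose $N$ with $G^2\eta_{N+1}^2\le3/4$. Deleting the first $N$ rounds of the schedule does not increase $\kappa$. Thus the run started from $u$ at time $N$ stays in $B(u,R)$. Each round of (3) is a nonexpansive map, because $\alpha_t\le2$. Comparing the two runs gives $\|w_t-u\|\le R+\|w_N-u\|$ for $t\ge N$.

**Step 4: convergence of $D_t$.** The sequences $w_t$ and $z_t$ are now bounded, so $C:=\sup_{k,t}E_t^k<\infty$. Fix any $K\ge2$. The errors in (15) are summable, so $W_j$ converges to some $W\ge\limsup_tD_t$.

Given $\varepsilon>0$, fix $k$ with $\psi_k\le\inf_t\psi_t+\varepsilon$. Let $s\in I_{j-1}$ satisfy $r_s\ge2r_k$. By (12) and (14), every $t\in I_j\cup I_{j+1}$ satisfies

$$D_t\le V_t^k\le D_s+C\omega_s^k+12K\kappa\varepsilon.$$

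Also $V_t\le D_t+C/(K-1)$. Hence

$$W_j\le D_s+C\omega_s^k+12K\kappa\varepsilon+\frac C{K-1}.$$

Let $s\to\infty$ along a sequence realizing $\liminf_s D_s$. Since $\omega_s^k\to0$,

$$\limsup_tD_t\le W\le\liminf_tD_t+12K\kappa\varepsilon+\frac C{K-1}.$$

Letting $\varepsilon\to0$ and then $K\to\infty$ shows that $D_t$ converges. Lemma 2 now gives statements 1 and 2 and the rate.

Finally, suppose $\underline\alpha=\inf_t\alpha_t>0$. Then $\eta_t\Lambda_t\ge\underline\alpha\,t\eta_t^2$. Conversely, $\eta_t\le c/\sqrt t$ for all $t$ implies $\eta_t\Lambda_t\le4c^2$. This proves the equivalence with (4). ∎

### A.2 Sufficiency in Theorem 2

For $\nu>0$, take $v_i=u-\eta_tp_i$, so that $\bar v=u$. These points stay in a bounded set and $p_i=\nabla f_i(u)$. Hölder continuity therefore gives a constant $C$ with

$$f_i(v_i)\le f_i(u)-\eta_t\|p_i\|^2+C\eta_t^{1+\nu}.$$

Thus $Q_{\eta_t}(\mathbf v)\le-\eta_t\sigma^2/2+C\eta_t^{1+\nu}$. By (6) and (7),

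$$D_t\le D_{t-1}+2C\alpha_t\eta_t^{2+\nu}.$$

For $\nu=0$, the same inequality follows from (8) without smoothness. Under (5), $D_t$ converges for each $u\in S$, and Lemma 2 applies. ∎

### A.3 Necessity in Theorems 1 and 2

Let $\phi$ be the Huber function, with $\phi(x)=x^2/2$ for $|x|\le2$ and $\phi(x)=2|x|-2$ otherwise. Let $\chi$ be the convex nondecreasing function with $\chi(0)=0$ and $\chi'(x)=\min\{1,x_+\}$.

For a schedule with $\eta_t\to0$, define for $j\ge0$

$$\delta_j=2^{-j}\max_t\eta_t,\qquad J_j=\{t:8\delta_j\le\eta_t<16\delta_j\},\qquad B_j=\sum_{t\in J_j}\mu_t.$$

The sets $J_j$ are finite and partition the rounds. Given summable $\epsilon_j\ge0$ and signs $s_j\in\{-1,1\}$, put

$$h(a,b)=\sum_j\epsilon_j\delta_j\,\chi\big(b/\delta_j+\phi(a-s_j)-3\big).$$

This function is convex, nonnegative, Lipschitz and $C^1$, with

$$\nabla h(a,b)=\sum_j\epsilon_j\pi_j\big(\delta_j\phi'(a-s_j),\,1\big),\qquad \pi_j=\chi'\big(b/\delta_j+\phi(a-s_j)-3\big)\in[0,1]. \tag{17}$$

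For $\tau\in\{0,1\}$ let $g=M_h^\tau$, where $M_h^0=h$. Consider two equally weighted users

$$f_1(a,b)=g(a,b)-b,\qquad f_2(a,b)=f_1(a,-b),\qquad w_0=(0,0). \tag{18}$$

Their average is nonnegative and vanishes on $[-1,1]\times\{0\}$. If $\epsilon_j>0$, each of its zeros satisfies $|b|/\delta_j+\phi(a-s_j)\le3$. So $S$ is nonempty and compact.

**Lemma 3.** *Suppose $\eta_t\to0$, $\Lambda_t\to\infty$, $\sum_j\epsilon_jB_j=\infty$, and*

$$\delta_0\sum_j\epsilon_j\delta_j\le1,\qquad(\eta+\tau)\sum_{j:\,\delta_j<\eta}\epsilon_j\le\frac\eta2\quad\text{for }0<\eta\le\delta_0. \tag{19}$$

*Then, for some choice of signs, neither $w_t$ nor $\tilde w_t$ converges on problem (18).*

*Proof.* We show by induction that $w_t=(a_t,0)$ with $|a_t|\le1$. Let $(\hat a,\hat b)=P_h^{\eta_t+\tau}(a_{t-1},\eta_t)$. Then

$$y_{t,1}=P_g^{\eta_t}(a_{t-1},\eta_t)=(a_{t-1},\eta_t)-\eta_t\nabla h(\hat a,\hat b),$$

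and $y_{t,2}$ is its mirror image in the $a$-axis. Thus $w_t=(a_t,0)$ with $a_t=a_{t-1}-\alpha_t\eta_t\partial_ah(\hat a,\hat b)$.

If $\hat a>1$, then $\partial_ah(\hat a,\hat b)\ge0$ and so $\hat a\le a_{t-1}\le1$, a contradiction. Similarly $\hat a\ge-1$. Hence $\phi(\hat a-s_j)\in[0,2]$ and $\phi'(\hat a-s_j)=\hat a-s_j$.

Evaluate the $\pi_j$ at $(\hat a,\hat b)$. Since $\hat b=\eta_t-(\eta_t+\tau)\sum_j\epsilon_j\pi_j\le\eta_t$, we have $\pi_j=0$ whenever $\delta_j\ge\eta_t$. Then (19) gives $\hat b\ge\eta_t/2$. Consequently $\pi_j=1$ for the index $j$ with $t\in J_j$.

Put $q_t=\sum_j\epsilon_j\delta_j\pi_j$, and let $\bar s_t$ be the mean of the signs with these weights, taking $\bar s_t=0$ if $q_t=0$. Then $\partial_ah(\hat a,\hat b)=q_t(\hat a-\bar s_t)$. Solving the proximal equation for $\hat a$ gives

$$a_t=(1-\rho_t)a_{t-1}+\rho_t\bar s_t,\qquad\rho_t=\frac{\alpha_t\eta_tq_t}{1+(\eta_t+\tau)q_t}.$$

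By (19), $\eta_tq_t\le1$, so $\rho_t\in[0,1]$. This completes the induction.

For $t\in J_j$ we have $q_t\ge\epsilon_j\eta_t/16$. The denominators of $\rho_t$ are bounded, so $\sum_j\epsilon_jB_j=\infty$ implies $\sum_t\rho_t=\infty$. If the signs are eventually equal to some $s$, then $\bar s_t=s$ for all large $t$ with $q_t>0$. In that case $a_t\to s$, and the averages $\tilde a_t$ also tend to $s$.

Changing only signs of index at least $J$ changes $\nabla h$ uniformly by $O(\sum_{j\ge J}\epsilon_j)$. It changes $P_h^{\eta_t+\tau}$ by at most $\eta_t+\tau$ times that amount. Hence each $\tilde a_t$ is a continuous function of the signs on the compact product space $\{-1,1\}^{\mathbb N}$. The sets

$$U_n^\pm=\{(s_j):\ \pm\tilde a_t>1/2\text{ for some }t\ge n\}$$

are therefore open. They are dense, since they contain all sequences eventually equal to $\pm1$, respectively. By Baire's theorem some sign sequence lies in all of them. For this sequence $\tilde w_t$ does not converge, and so neither does $w_t$. ∎

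We now treat each way in which the conditions can fail.

**Bounded $\Lambda_t$ (both theorems).** Take one user with $f=\phi$, and $w_0=1+2\sup_t\Lambda_t$. Round $t$ moves the model by at most $2\alpha_t\eta_t$. Thus $w_t\ge1$ and $\tilde w_t\ge1$, while $S=\{0\}$. From now on assume $\Lambda_t\to\infty$.

**Theorem 1 when $\eta_t\downarrow\eta_\infty>0$.** We use the example of [1]: $f_1=\frac12(w+1)^2$ and $f_2=(w-1)^2$ with equal weights, so $S=\{1/3\}$. Direct calculation gives

$$w_t=w_{t-1}-\alpha_tc_t\Big(w_{t-1}-\frac1{3+4\eta_t}\Big),\qquad c_t=\frac{3\eta_t+4\eta_t^2}{2+6\eta_t+4\eta_t^2}.$$

Here $c:=\inf_t\min\{c_t,1-c_t\}>0$ and $|1-\alpha_tc_t|\le1-c\alpha_t$. With $w_\infty=1/(3+4\eta_\infty)$, it follows that

$$|w_t-w_\infty|\le(1-c\alpha_t)|w_{t-1}-w_\infty|+o(\alpha_t).$$

Since $\sum_t\alpha_t=\infty$, both $w_t$ and $\tilde w_t$ tend to $w_\infty\ne1/3$.

**Theorem 1 when $\eta_t\downarrow0$ and $\kappa=\infty$.** If $B_j\le B$ for all $j$, then for $t\in J_j$ monotonicity gives

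$$\eta_t\Lambda_t\le16\delta_j\sum_{i\le j}\frac{B}{8\delta_i}\le4B.$$

So $(B_j)$ is unbounded. Choose distinct indices $j_l$ with $B_{j_l}\ge2^l$. Set $\epsilon_{j_l}=c2^{-l}$, all other $\epsilon_j=0$, and $\tau=0$. For small $c>0$, (19) holds and Lemma 3 applies. This completes the proof of Theorem 1. ∎

**Theorem 2 when $\sum_t\alpha_t\eta_t^{2+\nu}=\infty$.** Set $\epsilon_j=c\delta_j^\nu$, so that $\sum_j\epsilon_jB_j=\infty$.

If $\nu<1$, take $\tau=0$. The $j$th term of (17) has size $O(\delta_j^\nu)$ and Lipschitz constant $O(\delta_j^{\nu-1})$. Since $\sum_j\delta_j^\nu\min\{1,r/\delta_j\}=O(r^\nu)$ for $r>0$, the gradient $\nabla h$ is $\nu$-Hölder.

If $\nu=1$, take $\tau=1$. Then $\nabla g$ is $1$-Lipschitz, and $\sum_{\delta_j<\eta}\epsilon_j\le2c\eta$.

In both cases (19) holds for small $c>0$, and Lemma 3 completes the proof of Theorem 2. ∎

### A.4 Proof of Theorem 3

Write $w=(a,x)\in\mathbb R\times\mathbb R^4$. We use small fluctuations of the step size to steer the input of one user into a new direction at each scale. Each direction produces its own push in the coordinate $a$.

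**The problem.** Let $A=\frac15\operatorname{diag}(1,2,3,4)$, let $\mathbf 1\in\mathbb R^4$ be the all-ones vector, and put $\xi^\circ=(I-A)^{-1}\mathbf 1$. Then $\|\xi^\circ\|\ge2$. Let $\beta\in(0,1/3]$ be a small absolute constant, fixed below, and now put $\delta_j=(1+\beta)^{-j}$ for $j\ge0$.

There exist unit vectors $v_j\in\mathbb R^4$ and numbers $\epsilon_j\in(0,1]$ such that, with $\zeta_j=\|\xi^\circ\|v_j$,

$$\|\zeta_j-\xi^\circ\|\le\beta,\qquad\sum_j\epsilon_j=\infty,\qquad(1+\epsilon_i)\langle v_i,v_j\rangle\le1\quad(i\ne j). \tag{20}$$

To construct them, take infinitely many disjoint open caps of the unit sphere close to $\xi^\circ/\|\xi^\circ\|$. The sphere has dimension three, so each cap contains $\Omega(r^{-3})$ disjoint caps of chordal radius $r$ as $r\to0$. Use their centres as vectors $v_j$, each with $\epsilon_j=r^2/2$. In each original cap, choose $r$ so small that these numbers sum to at least one. Disjointness gives $\|v_i-v_j\|^2\ge2\epsilon_i$, hence $\langle v_i,v_j\rangle\le1-\epsilon_i$, and (20) follows.

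Let $\ell(a)=a$ for $a\le0$ and $\ell(a)=1-e^{-a}$ for $a\ge0$. Define

$$g_j(a,x)=(1+\epsilon_j)\langle v_j,x\rangle-\epsilon_j\delta_j\ell(a),\qquad g(a,x)=\max\Big\{\|x\|,\ \sup_jg_j(a,x)\Big\}.$$

The function $g$ is convex, Lipschitz, $2$-Lipschitz in $x$, and nonincreasing in $a$. Also $g(0,0)=0$. With $x^l$ the $l$th coordinate of $x$ and $L\ge4$ fixed below, take five equally weighted users

$$f_1=\beta g(a,x)-\sum_{l=1}^4x^l,\qquad f_i=L\sum_{l<i}|x^l|-\sum_{l\ge i}x^l\quad(i=2,\dots,5).$$

Then $5f=\beta g+\sum_l\big((5-l)L|x^l|-l\,x^l\big)\ge0$ and $f(0,0)=0$, so $S\ne\emptyset$. Start from $w_0=(0,A\xi^\circ)$.

Put $\xi_t=x_{t-1}+\eta_t\mathbf 1$ and $(\hat a_t,\hat x_t)=P_{\beta g}^{\eta_t}(a_{t-1},\xi_t)$, which is the output of user 1. As long as $\|x_{t-1}\|\le L\eta_t$, every absolute-value term sends its coordinate to zero. FedProx then reads

$$a_t=a_{t-1}+\tfrac15(\hat a_t-a_{t-1}),\qquad x_t=A\xi_t-e_t,\qquad e_t:=\tfrac15(\xi_t-\hat x_t), \tag{21}$$

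where $\|e_t\|\le\beta\eta_t$. We construct the schedule for recursion (21), which does not involve $L$, and choose $L$ afterwards. With $\xi_0=\xi^\circ$ and $e_0=0$, we have $\xi_{t+1}=A\xi_t+\eta_{t+1}\mathbf 1-e_t$ for all $t\ge0$.

**The schedule.** Divide the rounds into periods of four. For $j=0,1,\dots$ in turn, give the label $j$ to $\lceil\delta_j^{-2}\rceil$ consecutive periods. We claim that in a period with label $j$, covering rounds $t+1,\dots,t+4$, we can choose

$$\boldsymbol\eta=(\eta_{t+1},\dots,\eta_{t+4})\in[\delta_j/2,\,3\delta_j/2]^4\qquad\text{such that}\qquad\xi_{t+4}=\delta_j\zeta_j.$$

We argue by induction over periods. The previous period, or the initialization, gives $\|\xi_t-\delta_j\xi^\circ\|+\|e_t\|=O(\beta\delta_j)$ with an absolute constant. The Vandermonde matrix $N=[A^3\mathbf 1,A^2\mathbf 1,A\mathbf 1,\mathbf 1]$ is invertible, and $\xi^\circ=A^4\xi^\circ+N\mathbf 1$. Therefore

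$$\xi_{t+4}-\delta_j\zeta_j=N(\boldsymbol\eta-\delta_j\mathbf 1)+\mathcal E(\boldsymbol\eta),$$

where

$$\mathcal E(\boldsymbol\eta)=A^4(\xi_t-\delta_j\xi^\circ)+\delta_j(\xi^\circ-\zeta_j)-\sum_{k=0}^3A^{3-k}e_{t+k}.$$

On the cube, $\mathcal E$ is continuous and $\|\mathcal E\|\le C\beta\delta_j$ for an absolute constant $C$. Fix $\beta$ so that $C\beta\|N^{-1}\|\le1/2$. The map $\boldsymbol\eta\mapsto\delta_j\mathbf 1-N^{-1}\mathcal E(\boldsymbol\eta)$ then sends the cube into itself. Brouwer's theorem gives a fixed point, which proves the claim.

In every round $t$ with label $j$, we have $\|\xi_t\|=O(\delta_j)$ and $\eta_t\ge\delta_j/2$. Hence $\|x_{t-1}\|\le L\eta_t$ for a large enough absolute constant $L$. With this $L$, (21) is exactly FedProx. Since $\delta_j^{-2}$ grows geometrically, rounds with label $j$ satisfy $t\asymp\delta_j^{-2}$. Thus $\eta_t\asymp t^{-1/2}$.

**Divergence.** Since $g$ is nonincreasing in $a$, we have $\hat a_t\ge a_{t-1}$. So $a_t$ is nondecreasing and nonnegative.

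Let $t$ be the last round of a period with label $j$. Then $\xi_t=\delta_j\|\xi^\circ\|v_j$, so $P_{\beta g_j}^{\eta_t}(a_{t-1},\xi_t)=(a',\rho v_j)$ with

$$a'=a_{t-1}+\beta\eta_t\epsilon_j\delta_j\ell'(a')\in[0,\,a_{t-1}+1],\qquad\rho=\delta_j\|\xi^\circ\|-\beta\eta_t(1+\epsilon_j)\ge\delta_j.$$

At this point $g_j\ge\rho$, because $\ell<1$. The norm term equals $\rho$, and every other $g_i$ is at most $\rho$ by (20) and $\ell(a')\ge0$. So $g=g_j$ at this point. Since $g\ge g_j$ everywhere, this point is also the proximal point of $\beta g$. Consequently

$$a_t-a_{t-1}\ge\frac{\beta}{10}\,\epsilon_j\delta_j^2\,\ell'(a_{t-1}+1).$$

If $a_t$ were bounded by some $a_\infty$, the periods with label $j$ would together increase it by at least $\frac\beta{10}\epsilon_j\ell'(a_\infty+1)$. This contradicts $\sum_j\epsilon_j=\infty$. Hence $a_t\to\infty$. Since $\Lambda_t\to\infty$, its averages tend to infinity as well. ∎
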